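# Near-optimal multi-group learning when other groups' data cannot be trusted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-group learning asks for one predictor that does as well on each of many overlapping groups as a predictor trained for that group alone. A separately trained predictor is also unaffected by corruption of the data outside its group, and this paper determines what it costs to keep that property. For every fixed family of groups of finite VC dimension, the sample complexity is multiplied, up to logarithmic factors, by the density of a graph that records how the groups overlap. The multiplier is constant for hierarchies, disks, and halfspaces in three dimensions. For rectangles and for halfspaces in four dimensions it is the inverse of the group's mass, and groups with fewer than about $\sqrt n$ of the $n$ examples cannot be protected.

## 1 Introduction

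Training sets are often pooled from sources that do not trust one another. Suppose that a clinic supplies all of the records for one type of patient and labels them carefully. Other records in the pool may have been labeled by a model that saw the clinic's data, or altered deliberately. The clinic would like the accuracy of the shared predictor on its patients to rest on its own records alone.

*Multi-group learning* (Rothblum & Yona, 2021) appears to offer such a promise. Given a family $\mathcal G$ of overlapping groups and a hypothesis class $\mathcal H$, it asks for a predictor that competes on every group with the best hypothesis for that group. Tosh & Hsu (2022) showed that, for finite classes, this is possible at essentially the rate of empirical risk minimization (ERM) run separately on each group. They also asked whether learning on a group is statistically equivalent to estimating the risks of hypotheses on it.

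Per-group ERM and per-group estimation only need the examples *inside* the group to be i.i.d. The analysis of the optimal multi-group learner needs the whole sample to be i.i.d. The simpler algorithm of Tosh and Hsu, Prepend, is analyzed by uniform convergence and tolerates corruption outside the group. However, for excess risk $\epsilon$ on groups of mass $\gamma$, its sample size bound scales as $1/(\gamma^2\epsilon^3)$ instead of $1/(\gamma\epsilon^2)$.

We ask how much of this gap is unavoidable when an adversary, having seen the sample, may rewrite everything outside a group. The extra factor of $1/\epsilon$ can always be removed. The extra factor of $1/\gamma$ is necessary for some families and unnecessary for others, and one combinatorial parameter determines how much of it remains.

### 1.1 Summary of results

The *overlap graph* of a finite collection of groups joins two of them if some point lies in both and in no other member of the collection. The *overlap density* $\kappa(t)$ of $\mathcal G$ is the largest average degree of such a graph on at most $t$ groups, or $1$ if that is larger. Write $L(f\mid g)$ for the risk of $f$ conditional on the group $g$.

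Our main result determines the sample complexity in terms of $\kappa$.

**Corollary 5.2** (Informal). *Fix a family $\mathcal G$ of finite VC dimension defined on a set of attributes. Let $\mathcal H$ be any binary class of VC dimension $d$ defined on the remaining features. The number of examples that is necessary and sufficient to guarantee excess risk $\epsilon$ on a group of mass at least $\gamma$, whatever is done to the examples outside it, is*
$$\widetilde\Theta\left(\kappa(1/\gamma)\cdot\frac{d}{\gamma\epsilon^2}\right).$$

The learner is not told which group is intact. Estimating the conditional risks of all hypotheses takes only $\widetilde O(d/(\gamma\epsilon^2))$ examples in the same model, so $\kappa(1/\gamma)$ is also the gap between learning and estimation. The table gives examples. Its last column is the number of examples a group needs, out of $n$, to be guaranteed a small constant excess risk, ignoring logarithms.

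| Groups | $\kappa(t)$ | Examples needed in the group |
|---|---|---|
| Hierarchies, disks in $\mathbb R^2$, halfspaces in $\mathbb R^3$ | $\Theta(1)$ | $d$ |
| Values of either of two $q$-valued attributes | $\Theta(\min\{q,t\})$ | $\min\{dq,\sqrt{dn}\}$ |
| Rectangles in $\mathbb R^2$, halfspaces in $\mathbb R^4$ | $\Theta(t)$ | $\sqrt{dn}$ |

The lower bound holds even if the learner knows the input distribution and the adversary only changes labels. The upper bound is much more general than the corollary. It allows any bounded loss, hypotheses that use the group attributes, and arbitrary insertions and deletions, including inside the group.

**Theorem 4.2** (Informal). *Let $d$ bound the dimensions of $\mathcal G$ and of the loss class. There is an algorithm that, given any corrupted sample of size $N$, returns a randomized predictor $Q$ such that, with high probability, every $g\in\mathcal G$ satisfies*
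$$L(Q\mid g)\le\inf_{h\in\mathcal H}L(h\mid g)+\widetilde O\left(\sqrt{\frac{d\,\kappa(N/m(g))}{m(g)}}\right)+O\left(\frac{c(g)}{m(g)}\right).$$
*Here $m(g)$ counts the received examples in $g$, and $c(g)$ counts the corruptions in $g$.*

Since $\kappa(t)\le t$, the worst case over families is $d/(\gamma\epsilon)^2$. We show that a small change to Prepend attains this rate, up to logarithms, with one deterministic decision list (Theorem 3.2).

Finally, the threshold on group size persists without label noise (Proposition 5.3). For every learner, there is a rectangle of mass $\Omega(n^{-1/2})$, all of whose points have the same label, on which outside corruption forces constant error with constant probability.

### 1.2 Related work

**Multi-group learning.** Work since Tosh & Hsu (2022) has treated hierarchical groups (Deng & Hsu, 2024), the group-realizable case (Ardeshir et al., 2026; Bergam et al., 2026a), and sample-optimal learning with an ERM oracle (Okoroafor, 2026). Zhang et al. (2026) improve the rate of Prepend from $n^{-1/3}$ to $n^{-2/5}$ using differential privacy. These results assume an uncorrupted sample. Bergam et al. (2026b) exhibit a price for multi-group learning in a different model, transductive learning.

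**Corrupted data.** The closest work is that of Hu et al. (2024), who introduced the requirement that the effect of corruption on a group be bounded by the corruption within it. They measure the change in the average prediction on the group and control it through multiaccuracy. We impose the same kind of locality on excess risk and determine its sample complexity. Our adversary sees the sample, as in the nasty noise model (Bshouty et al., 2002). This is essential: an adversary who only chooses the outside distribution in advance leaves the sample i.i.d.

**Sleeping experts.** Blum & Lykouris (2020) and Tosh & Hsu (2022) reduce multi-group learning to sleeping experts (Freund et al., 1997). We use the identity behind that reduction, namely that following a random awake expert incurs no regret on average over the experts. We combine it with multiplicative weights for solving games (Freund & Schapire, 1999). Online-to-batch conversion is not available in our model.

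**Decision trees and lists.** Generalization bounds governed by the square roots of leaf masses appear in Golea et al. (1997) and Scott & Nowak (2006). Theorem 2.2 is a bound of this kind for lists, with no dependence on depth. The penalty in Section 3 is the objective of min-sum set cover (Feige et al., 2004).

**Combinatorial geometry.** Overlap graphs are known as Delaunay graphs in geometric hypergraph coloring (Smorodinsky, 2007). Our use of them relies on backwards analysis (Seidel, 1993) and on the sampling argument of Clarkson & Shor (1989).

### 1.3 Paper outline

Section 2 gives the model and a convergence theorem for decision lists. Section 3 presents the simple algorithm, and Section 4 presents the algorithm whose rate depends on $\kappa$. Section 5 contains the lower bounds. Proofs are in the appendices.

## 2 Setting and notation

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, let $\mathcal G$ be a family of subsets of $\mathcal X$, and let $\mathcal H$ be a class of predictors. The loss $\ell$ takes values in $[0,1]$. Put $\ell_h(x,y)=\ell(h(x),y)$ and
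$$L(f\mid g)=\mathbb E[\ell(f(x),y)\mid x\in g].$$
For a randomized predictor $Q$, the risk is also averaged over its randomness.

We identify sets with their indicators. For a function $u$ and a sample $S$, write $P(u)=\mathbb E_{\mathcal D}[u]$ and $S(u)=\sum_{z\in S}u(z)$. We make the usual measurability assumptions and assume that empirical minimizers exist. The notation $O(\cdot)$ hides only absolute constants.

### 2.1 Learning from a corrupted sample

A clean sample $S$ of $n$ i.i.d. examples is drawn from $\mathcal D$. An adversary who knows $\mathcal D$ and $S$ replaces it by an arbitrary sample $S'$ of size $N\ge1$. The learner sees only $S'$.

For a group $g$, let $m(g)=S'(g)$. Let $c(g)$ be the number of examples with input in $g$ in the multiset symmetric difference of $S$ and $S'$. Statements about conditional risks concern groups with $P(g)>0$ and $m(g)>0$.

### 2.2 Overlap density

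For groups $g_1,\dots,g_s$ and indices $a\ne b$, define
$$R_{\{a,b\}}=(g_a\cap g_b)\setminus\bigcup_{i\ne a,b}g_i .$$
The *overlap graph* has vertices $1,\dots,s$ and an edge $e$ whenever $R_e\neq\emptyset$. For real $t\ge1$, let $\kappa(t)$ be the maximum of $1$ and the average degrees of the overlap graphs of collections of at most $t$ distinct groups. Thus $\kappa$ is nondecreasing and $1\le\kappa(t)\le\min\{t,|\mathcal G|\}$.

**Proposition 2.1.**

1. *If any two groups are nested or disjoint, then $\kappa(t)\le2$.*
2. *For halfspaces in $\mathbb R^3$ and for disks in $\mathbb R^2$, $\kappa(t)=O(1)$.*
3. *For the rows and columns of a $q\times q$ grid, $\kappa(t)\ge\min\{q,\lfloor t/2\rfloor\}$.*
4. *For axis-parallel rectangles in $\mathbb R^2$ and for halfspaces in $\mathbb R^4$, $\kappa(t)\ge\lfloor t/2\rfloor$.*

### 2.3 Convergence of conditional risks for decision lists

A *list* $f=[(g_1,h_1),\dots,(g_T,h_T)]$ predicts with $h_j$ on the *cell*
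$$C_j=g_j\setminus(g_1\cup\dots\cup g_{j-1}).$$
On points that no entry covers, it uses a fixed default hypothesis. Let $\ell_f$ equal $\ell_{h_j}$ on $C_j$ and $1$ on uncovered points. This is an upper bound on the loss of $f$.

Let $\Pi_k$ denote the $k$-th shattering coefficient. For a real-valued class $\mathcal F$, let $\mathcal F_{\rm thresh}=\{\mathbf 1[u>\tau]:u\in\mathcal F,\ \tau\in\mathbb R\}$. Fix $\delta\in(0,1)$ and set
$$M=\Pi_{2n}(\mathcal G)\,\Pi_{2n}\big(\{\ell_h:h\in\mathcal H\}_{\rm thresh}\big),\qquad D=\ln\frac{128M^2}{\delta},\qquad\psi(m)=\sqrt{D(D+m)}.$$
If the VC dimension of $\mathcal G$ and the pseudo-dimension of the loss class are at most $d\ge 1$, then $D=O(d\log(2n)+\log(1/\delta))$. For finite classes and the zero-one loss, $D=O(\log(2|\mathcal G||\mathcal H|/\delta))$.

**Theorem 2.2.** *With probability at least $1-\delta$ over $S$, the following holds for every $S'$, every list $f$, every $g\in\mathcal G$, and every $h\in\mathcal H$:*
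$$nP\big(g(\ell_f-\ell_h)\big)\le S'\big(g(\ell_f-\ell_h)\big)+28\sum_j\psi\big(S'(g\cap C_j)\big)+12\psi(m(g))+7c(g).$$

Each entry is charged as if it were a single hypothesis, although its cell depends on all earlier entries. The probability is over the clean sample only, so the bound covers every adversary at once.

## 3 A simple robust algorithm

Theorem 2.2 favors lists in which a few entries handle most of each group. We encourage this by charging each example for its depth in the list. For a list of length $T$, let $\operatorname{depth}_f(x)=j$ on $C_j$, and let it be $T+1$ on uncovered points.

> **Algorithm 1: Prepend with a depth penalty**
>
> **Input:** sample $S'$ of size $N$, parameter $\eta\in(0,1]$.
>
> 1. Start with the empty list $f$.
> 2. While some $(g,h)\in\mathcal G\times\mathcal H$ satisfies
> $$S'\big(g(\ell_f+\eta\operatorname{depth}_f-\ell_h)\big)>2\eta N,$$
> put $(g,h)$ at the front of $f$.
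> 3. Return $f$.

**Lemma 3.1.** *Algorithm 1 stops after at most $1/\eta$ updates.*

At termination, the depth penalty on each group pays for most of the generalization error on that group.

**Theorem 3.2.** *With probability at least $1-\delta$ over $S$, for every $S'$ and every $g\in\mathcal G$, the output of Algorithm 1 satisfies*
$$L(f\mid g)\le\inf_{h\in\mathcal H}L(h\mid g)+O\left(\frac{\eta N}{m(g)}+\frac{D}{\eta\,m(g)}\log\Big(2+\frac{m(g)}{\eta N}\Big)+\frac{c(g)}{m(g)}\right).$$

Take $N=n$ and $\eta=\gamma\epsilon$. Every group with $m(g)\ge\gamma n$ then has excess risk $O(\epsilon+c(g)/m(g))$ once
$$n\ge\frac{D\log(2/\epsilon)}{\gamma^2\epsilon^2}.$$
Section 5 shows that both exponents are optimal for general families.

## 4 A reduction to experts

To use the geometry of $\mathcal G$, observe that a group pays nothing for entries whose cells miss it. Call entry $j$ *visible* from $g$ if $g\cap C_j\ne\emptyset$. This says exactly that $g$ and $g_j$ are adjacent in the overlap graph of $g,g_1,\dots,g_j$. If these groups are drawn i.i.d., symmetry bounds the probability of adjacency by $\kappa(j+1)/j$. So when $\kappa$ is small, a random list looks short from a random group. Multiplicative weights turns this average statement into one about every group.

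For $m(g)>0$, put
$$\xi(g)=\sqrt{D\,m(g)\,\kappa(N/m(g))},\qquad\Delta(g)=4000\ln(eN)\,\xi(g).$$
The desired guarantee is trivial unless $m(g)>D\kappa(N/m(g))$. Among groups that satisfy this inequality, choose one representative for each distinct intersection with $S'$. Call the resulting finite family $\widetilde{\mathcal G}$. If it is empty, the learner may return any predictor.

For $g\in\widetilde{\mathcal G}$, let $\hat h_g$ minimize $S'(g\ell_h)$ over $\mathcal H$, and define
$$B(g,f)=S'\big(g(\ell_f-\ell_{\hat h_g})\big)+28\sum_{j\text{ visible from }g}\psi\big(S'(g\cap C_j)\big).$$
Let $T$ be the least positive integer with $DT\kappa(T)\ge N$. For a distribution $w$ on $\widetilde{\mathcal G}$, a *$w$-random list* has entries $(g_j,\hat h_{g_j})$, where $g_1,\dots,g_T$ are drawn i.i.d. from $w$.

**Lemma 4.1.** *For every $S'$ and $w$, if $f$ is a $w$-random list and $g_0\sim w$ is independent of $f$, then $\mathbb E\,B(g_0,f)\le\mathbb E\,\Delta(g_0)$.*

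> **Algorithm 2: Reduction to experts**
>
> **Input:** sample $S'$ of size $N$, the number $D$, and the function $\kappa$.
>
> Set $U=4001N\ln(eN)$, $R=\lceil2U^2\ln(2|\widetilde{\mathcal G}|)\rceil$, and $u(g,f)=B(g,f)-\Delta(g)$.
>
> For $r=1,\dots,R$:
>
> 1. Let $w_r(g)\propto\exp\big(U^{-2}\sum_{i<r}u(g,f_i)\big)$ on $\widetilde{\mathcal G}$.
> 2. Draw $w_r$-random lists until one satisfies $\sum_gw_r(g)u(g,f)\le1$. Call it $f_r$.
>
> **Output:** the uniform distribution $Q$ on $f_1,\dots,f_R$.

**Theorem 4.2.** *With probability at least $1-\delta$ over $S$, for every $S'$, every output $Q$ of Algorithm 2, and every $g\in\mathcal G$,*
$$L(Q\mid g)\le\inf_{h\in\mathcal H}L(h\mid g)+O\left(\log(2N)\sqrt{\frac{D\,\kappa(N/m(g))}{m(g)}}+\frac{c(g)}{m(g)}\right).$$
*Given the representatives and their empirical minimizers, the expected number of arithmetic operations and visibility tests is polynomial in $N$ and $|\widetilde{\mathcal G}|$.*

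Since the guarantee holds for every output, it does not require the learner's random choices to be secret. For convex losses, averaging the lists gives a deterministic predictor with the same guarantee.

## 5 Lower bounds

In this section $\mathcal X=\mathcal A\times\Omega$. Groups depend only on the attribute in $\mathcal A$. The class $\mathcal H\subseteq\{\pm1\}^{\Omega}$ has VC dimension $d\ge1$, and the loss is zero-one. The two constant classifiers on $\mathcal A$ correspond to the case $|\Omega|=1$.

We assume that some two distinct groups intersect, since otherwise the groups can be learned separately. We also assume that no finite collection of groups covers $\mathcal A$. This can be arranged by adding one attribute value, which does not change $\kappa$. Apart from these conditions, $\mathcal G$ and $\mathcal H$ are arbitrary.

### 5.1 Sample complexity

**Theorem 5.1.** *Let $0<\gamma\le1/2$ and $n\ge1$. For every learner, possibly randomized, there are a distribution $\mathcal D$, a group $g$ with $P(g)\ge\gamma$, and an adversary that changes only labels of examples outside $g$, such that with probability at least $1/15$ the learner's output $Q$ satisfies*
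$$L(Q\mid g)>\min_{h\in\mathcal H}L(h\mid g)+\min\left\{\frac1{16},\ \frac1{128}\sqrt{\frac{d\,\kappa(1/\gamma)}{\gamma n}}\right\}.$$
*The marginal of $\mathcal D$ on $\mathcal X$ does not depend on the learner.*

The construction places the inputs on the edges of a dense overlap graph and gives each group a preferred label. Under the true distribution, the targeted group tends to be right wherever it disagrees with a neighbor. The adversary changes a small fraction of the neighbors' preferences, choosing them according to the sampling noise inside the target. Afterwards, the labels on every disagreement look like pure noise, and the received sample has exactly the same law whichever group is the target. The learner must therefore settle many disagreements against it.

Let $n^\star(\epsilon,\gamma)$ be the least $n$ for which some learner achieves excess risk at most $\epsilon$ on $g$ with probability at least $0.99$, for every $\mathcal D$, every $g$ with $P(g)\ge\gamma$, and every adversary with $N=n$ and $c(g)=0$.

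**Corollary 5.2.** *Let $\mathcal G$ have VC dimension $d_{\mathcal G}<\infty$. For $0<\epsilon\le1/16$ and $0<\gamma\le1/2$,*
$$\Omega\left(\frac{d\,\kappa(1/\gamma)}{\gamma\epsilon^2}\right)\le n^\star(\epsilon,\gamma)\le O\left(\frac{(d+d_{\mathcal G})\,\kappa(1/\gamma)}{\gamma\epsilon^2}\log^3\frac{d+d_{\mathcal G}}{\gamma\epsilon}\right).$$

### 5.2 Noiseless groups

If the adversary may also replace inputs outside the group, the lower bound at constant accuracy needs no label noise.

**Proposition 5.3.** *Let $0<\gamma\le1/2$ and $n\le d\,\kappa(1/\gamma)/(16\gamma)$. For every learner there are a distribution $\mathcal D$, a group $g$ with $P(g)\ge\gamma/16$ and $\min_hL(h\mid g)=0$, and an adversary with $N=n$ and $c(g)=0$, such that $L(Q\mid g)>1/16$ with probability at least $1/15$.*

## 6 Discussion and open problems

Sharing a predictor exposes a group to the data of the groups that overlap it, and the overlap density measures the cost. Several questions remain.

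**Remaining factors.** The two sides of Corollary 5.2 differ by logarithms and by a factor of $1+d_{\mathcal G}/d$. We have not determined the right dependence on $d_{\mathcal G}$ when it is much larger than $d$.

**General pairs of classes.** The upper bound holds for all pairs $(\mathcal G,\mathcal H)$, while the lower bound assumes that hypotheses and groups use separate features. A characterization for every pair would have to record where hypotheses can disagree.

**Simplicity.** Algorithm 1 is near-optimal for the worst families, and Algorithm 2 is near-optimal for each family. We do not know whether one deterministic list can achieve the guarantee of Algorithm 2.

## A Missing proofs from Section 2

### A.1 Properties of the overlap density

**Lemma A.1.**

1. *In the overlap graph of any sequence of groups, with repetitions allowed, any $s$ vertices induce a subgraph of average degree at most $\kappa(s)$.*
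2. *For real $s,t\ge1$, we have $\kappa(s)\le3\kappa(t)\max\{1,s/t\}$.*

*Proof.* Deleting groups can only enlarge the regions $R_e$ of the remaining pairs. So an induced subgraph is contained in the overlap graph of its own vertices. Among the $s$ vertices, one whose group is repeated can be adjacent only to a copy of itself, and has degree at most $1$. The other vertices are distinct groups and induce average degree at most $\kappa(s)$. This proves part 1.

Part 2 is immediate if $s\le t$. If $t<2$, it follows from $\kappa(s)\le s$. Otherwise let $r=\lfloor t\rfloor$, so that $r-1\ge t/3$. Consider an overlap graph with $s'\in(r,s]$ vertices and average degree $a$. A uniformly random set of $r$ vertices induces expected average degree $a(r-1)/(s'-1)$. By part 1 this is at most $\kappa(t)$, so $a\le3\kappa(t)s/t$. ∎

### A.2 Proof of Proposition 2.1

*Part 1.* The endpoints of an edge are nested, and the larger is the only member of the collection that strictly contains the smaller. Each group is therefore the smaller endpoint of at most one edge.

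*Part 2.* We use the argument of Clarkson and Shor. Take $s\ge3$ halfspaces and a witness point in $R_e$ for each edge $e$. Perturb the bounding planes into general position so that they avoid the witnesses and no witness changes its memberships. The witnesses then lie in distinct cells of the arrangement. Each such cell has a vertex, which is interior to at most two halfspaces. Each vertex borders eight cells.

Keep each halfspace independently with probability $1/2$, and intersect the closed complements of those kept. A vertex of the above kind is a vertex of this polyhedron with probability at least $2^{-5}$. The polyhedron has at most $2s$ vertices. Hence the overlap graph has at most $8\cdot32\cdot2s$ edges.

Disks are restrictions of halfspaces under the lifting $(x_1,x_2)\mapsto(x_1,x_2,x_1^2+x_2^2)$, and restricting the domain only removes edges.

*Parts 3 and 4.* The overlap graph of $r$ rows and $r$ columns is $K_{r,r}$. Thin rectangles realize rows and columns. For halfspaces, take distinct unit vectors $p_1,\dots,p_r\in\mathbb R^2$ and place grid point $(i,j)$ at $(p_i,p_j)\in\mathbb R^4$. Each row and each column is then cut off by a halfspace. ∎

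### A.3 Proof of Theorem 2.2

We use the following relative deviation bound. Tosh & Hsu (2022, Appendix A) derive it from the binary case in Boucheron et al. (2005).

**Lemma A.2.** *Let $\mathcal F$ be a class of $[0,1]$-valued functions, and let $\Lambda=\ln\Pi_{2n}(\mathcal F_{\rm thresh})+\ln(8/\delta')$. With probability at least $1-\delta'$, every $u\in\mathcal F$ satisfies*
$$|nP(u)-S(u)|\le2\sqrt{\Lambda S(u)}+4\Lambda.$$

**The good event.** Let $\mathcal F_0$ consist of the functions $g$, $g\ell_h$, and $g(1-g')$, for $g,g'\in\mathcal G$ and $h\in\mathcal H$.

For $s\ge1$, choose a group $g$, a list $\phi$ of length $s$, and a sublist $\phi'$. Let $A$ be the set of points of $g$ handled in $\phi$ by an entry omitted from $\phi'$. Let $\mathcal F_s$ consist of all functions $\mathbf 1_A\ell_\phi$ and $\mathbf 1_A\ell_{\phi'}$ obtained in this way. Note that
$$g(\ell_\phi-\ell_{\phi'})=\mathbf 1_A\ell_\phi-\mathbf 1_A\ell_{\phi'}.\tag{1}$$

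We count thresholded patterns on $2n$ points. Thresholds outside $[0,1)$ give two constant patterns. For the same reason, the thresholded loss class has at least two patterns, so $\Pi_{2n}(\mathcal G)\le M/2$. Any other pattern of $\mathcal F_s$ is determined by:

- the trace of $g$;
- the traces of the $s$ groups and the $s$ thresholded losses;
- the sublist;
- the choice between the two functions.

This gives at most $2+M(2M)^s\le(2M)^{2s}$ patterns. Similarly, $\mathcal F_0$ has at most $(2M)^2$ patterns.

Apply Lemma A.2 to each $\mathcal F_s$ with $\delta'=\delta/2^{s+1}$. We obtain an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $s\ge1$, $u\in\mathcal F_s$, and $p\in(0,1]$,
$$|nP(u)-S(u)|\le2\sqrt{sD\,S(u)}+4sD\le pS(u)+\frac{5sD}{p}.\tag{2}$$
On $\mathcal E$, the same inequalities hold for $u\in\mathcal F_0$ with $s=1$. The rest of the proof is deterministic.

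**Chaining over sublists.** Fix $S'$, $f$, $g$, and $h$. Put $m_j=S'(g\cap C_j)$ and $k_j=\lfloor\log_2(\psi(m_j)/D)\rfloor\ge0$. Since $Dm_j\le\psi(m_j)^2$,
$$2^{k_j}D\le\psi(m_j),\qquad2^{-k_j}m_j\le2\psi(m_j).\tag{3}$$
Let $f^k$ be the sublist of entries with $k_j\ge k$, and let $s_k$ be its length. Then $f^0=f$, and $f^k$ is empty for large $k$. The empty list has loss $1$, so
$$g\ell_f=g+\sum_{k:\,s_k\ge1}g(\ell_{f^k}-\ell_{f^{k+1}}).$$

Let $A_k$ be the set in (1) for the pair $(f^k,f^{k+1})$. Every point of $A_k$ lies in some cell $C_j$ of $f$. Moreover $k_j\le k$, because otherwise entry $j$ would handle the point in both sublists. Hence
$$S(A_k)\le c(g)+\sum_{j:\,k_j\le k}m_j.$$
Apply (2) with $p=2^{-k}$ to both functions in (1), and sum over $k$. Using (3),
$$
\begin{aligned}
(nP-S)(g\ell_f-g)&\le2\sum_{k\ge0}\big(2^{-k}S(A_k)+5\cdot2^ks_kD\big)\\
&\le4c(g)+4\sum_j2^{-k_j}m_j+20D\sum_j2^{k_j}\\
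&\le4c(g)+28\sum_j\psi(m_j).
\end{aligned}
$$

**The remaining terms.** For $u\in\{g,g\ell_h\}$ we have $S(u)\le m(g)+c(g)$. So (2) gives
$$|nP(u)-S(u)|\le2\sqrt{Dm(g)}+5D+c(g)\le6\psi(m(g))+c(g).$$
Finally, $g(\ell_f-\ell_h)$ takes values in $[-1,1]$ and vanishes outside $g$. Its sums over $S$ and $S'$ therefore differ by at most $c(g)$. Adding these bounds proves the theorem. ∎

We record two more consequences of the same event.

**Lemma A.3.** *On $\mathcal E$, the following hold for every $S'$.*

1. *If $m(g)\ge128D$ and $c(g)\le m(g)/2$, then $nP(g)\ge m(g)/4$.*
2. *If $g$ and $g'$ contain the same examples of $S'$, then $nP(g\setminus g')\le2c(g)+5D$.*

*Proof.* In part 1, $S(g)\ge m(g)/2\ge64D$. So (2) gives $nP(g)\ge S(g)(1-\frac14-\frac1{16})\ge m(g)/4$. In part 2, $S(g\setminus g')\le c(g)$, and we apply (2) with $p=1$. ∎

## B Missing proofs from Section 3

### B.1 Proof of Lemma 3.1

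Let $\Phi(f)=S'(\ell_f+\eta\operatorname{depth}_f)$. Initially $\Phi=N+\eta N$, and always $\Phi\ge\eta N$. Prepending $(g,h)$ sets the depth to $1$ on $g$ and increases it by $1$ elsewhere. It therefore changes $\Phi$ by
$$\eta N-S'\big(g(\ell_f+\eta\operatorname{depth}_f-\ell_h)\big)<-\eta N.$$
So there are at most $1/\eta$ updates. ∎

### B.2 Proof of Theorem 3.2

Work on $\mathcal E$. Fix $g$ and $h$, and write $m=m(g)$ and $m_j=S'(g\cap C_j)$. If $m<128D$ or $c(g)>m/2$, the claim is trivial, because excess risk is at most $1$. So assume that Lemma A.3(1) applies.

The stopping rule gives
$$S'\big(g(\ell_f-\ell_h)\big)+\eta\sum_jjm_j\le2\eta N.\tag{4}$$
We bound the sum in Theorem 2.2 using $\psi(m_j)\le D+\sqrt{Dm_j}$. By Lemma 3.1, the terms $D$ sum to at most $D/\eta$. By Cauchy–Schwarz,
$$\sum_{j\le N/m}\sqrt{Dm_j}\le\sqrt{DN}\le\eta N+D/\eta.$$
For the later entries,
$$28\sqrt{Dm_j}\le\eta jm_j+\frac{196D}{\eta j},\qquad\sum_{N/m<j\le1/\eta}\frac1j=O\Big(\log\Big(2+\frac m{\eta N}\Big)\Big).$$
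Also $\psi(m)\le D+\sqrt{DN}$. Substitute these bounds in Theorem 2.2, and use (4) to cancel $\eta\sum_jjm_j$. This yields
$$nP\big(g(\ell_f-\ell_h)\big)\le O\Big(\eta N+\frac D\eta\log\Big(2+\frac m{\eta N}\Big)+c(g)\Big).$$
Divide by $nP(g)\ge m/4$ and take the infimum of $L(h\mid g)$ over $h$. ∎

## C Missing proofs from Section 4

Throughout, $\widetilde{\mathcal G}$ is nonempty. We first bound the quantities that depend on the list length.

**Lemma C.1.** *We have $2\le T\le N$ and $TD\le2N$. For every $g\in\widetilde{\mathcal G}$,*
$$N/T\le\sqrt3\,\xi(g),\qquad D\kappa(T+1)\le18\sqrt3\,\xi(g).$$

*Proof.* Let $t=N/m(g)\ge1$. Membership in $\widetilde{\mathcal G}$ gives $Dt\kappa(t)<N$. Hence $t<T$, and so $T\ge2$. Since $D\ge1$, we have $T\le N$.

By minimality of $T$,
$$D\kappa(T-1)<N/(T-1)\le2N/T.$$
This gives $TD\le2N$. By Lemma A.1(2), it also gives $D\kappa(T+1)\le9D\kappa(T-1)\le18N/T$. Finally, the definition of $T$ and Lemma A.1(2) give
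$$(N/T)^2\le DN\kappa(T)/T\le3DN\kappa(t)/t=3\xi(g)^2.\qquad∎$$

The next lemma charges the edges of an overlap graph to its vertices, even when the groups have very different sizes.

**Lemma C.2.** *For any $g_0,\dots,g_j\in\widetilde{\mathcal G}$ with $j\le T$, the edges $e$ of their overlap graph satisfy*
$$\sum_e\psi(S'(R_e))\le68\sum_{a=0}^j\xi(g_a).$$

*Proof.* We delete vertices one at a time. Suppose that $s$ remain. For a remaining vertex $a$, let $\deg(a)$ be its current degree, and let $\mu_a$ be the sum of $S'(R_e)$ over its current edges. The regions $R_e$ always refer to the original sequence.

By Lemma A.1(1), $\sum_a\deg(a)\le s\kappa(s)$. The regions are disjoint, so $\sum_a\mu_a\le2N$. Some vertex therefore satisfies
$$\frac{\deg(a)}{\kappa(s)}+\frac{s\mu_a}{2N}\le2.$$
Write $m=m(g_a)$ for this vertex. Then $\deg(a)\le2\kappa(s)$ and $\mu_a\le\min\{m,4N/s\}$. By Lemma A.1(2),
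$$\deg(a)\,\mu_a\le6\kappa(N/m)\max\{1,sm/N\}\min\{m,4N/s\}\le24m\,\kappa(N/m).$$
By Cauchy–Schwarz and Lemma C.1, the current edges at $a$ contribute at most
$$D\deg(a)+\sqrt{D\deg(a)\mu_a}\le(36\sqrt3+5)\,\xi(g_a)\le68\,\xi(g_a).$$
Delete $a$ and repeat. ∎

### C.1 Proof of Lemma 4.1

**Empirical regret.** Fix an example $z=(x,y)$ of $S'$, and let $W=\Pr_{g\sim w}[x\in g]$. If $W=0$, the example contributes nothing. Otherwise let
$$\bar\ell=\mathbb E_{g\sim w}[\ell_{\hat h_g}(z)\mid x\in g].$$
Given that $f$ covers $x$, the first group containing $x$ has law $w$ conditioned on containing $x$. Thus $\mathbb E\,\ell_f(z)=\bar\ell+(1-W)^T(1-\bar\ell)$. By independence of $g_0$ and $f$,
$$\mathbb E\big[g_0(x)\big(\ell_f(z)-\ell_{\hat h_{g_0}}(z)\big)\big]=W(1-W)^T(1-\bar\ell)\le1/T.$$
So the first term of $B(g_0,f)$ has expectation at most $N/T\le\sqrt3\,\mathbb E\,\xi(g_0)$.

**Visible entries.** Fix $j\le T$ and consider the overlap graph of $g_0,\dots,g_j$. Its region $R_{\{0,j\}}$ is exactly $g_0\cap C_j$. The groups are exchangeable, so every pair of indices has the same expected contribution. By Lemma C.2,
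$$
\begin{aligned}
\mathbb E\big[\mathbf 1[g_0\cap C_j\ne\emptyset]\,\psi(S'(g_0\cap C_j))\big]&=\binom{j+1}2^{-1}\mathbb E\sum_e\psi(S'(R_e))\\
&\le\frac{136}{j}\,\mathbb E\,\xi(g_0).
\end{aligned}
$$
Summing over $j\le T\le N$,
$$\mathbb E\,B(g_0,f)\le\big(\sqrt3+28\cdot136\ln(eN)\big)\,\mathbb E\,\xi(g_0)\le\mathbb E\,\Delta(g_0).\qquad∎$$

### C.2 Proof of Theorem 4.2

**Running time.** For any list of length $T$, Cauchy–Schwarz and Lemma C.1 give
$$\sum_j\psi(S'(g\cap C_j))\le TD+\sqrt{TDN}\le4N.$$
So $-N\le B(g,f)\le113N$. On $\widetilde{\mathcal G}$ we have $\xi(g)\le m(g)\le N$. Hence $|u(g,f)|\le U$.

For a $w_r$-random list $f$, the variable $\sum_gw_r(g)u(g,f)$ is at least $-U$. By Lemma 4.1, its mean is at most $0$. By Markov's inequality, it is at most $1$ with probability at least $1/(U+1)$. The expected number of lists drawn is thus at most $R(U+1)$.

**The empirical guarantee.** Let $Z_r=\sum_g\exp(U^{-2}\sum_{i<r}u(g,f_i))$. Hoeffding's lemma and the acceptance rule give
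$$\ln(Z_{r+1}/Z_r)\le U^{-2}+\tfrac12U^{-2}.$$
Sum over $r$, and bound $Z_{R+1}$ below by a single term. For every $g\in\widetilde{\mathcal G}$, we obtain
$$\mathbb E_{f\sim Q}B(g,f)\le\Delta(g)+\frac32+\frac{U^2\ln|\widetilde{\mathcal G}|}R\le\Delta(g)+2.\tag{5}$$

**The population guarantee.** Work on $\mathcal E$, and fix $g\in\mathcal G$ and $h\in\mathcal H$. The claim is trivial if $m(g)\le128D\kappa(N/m(g))$ or $c(g)>m(g)/2$. Otherwise Lemma A.3(1) applies, and $g$ has a representative $\tilde g\in\widetilde{\mathcal G}$.

For $f$ in the support of $Q$, let $f'$ be the sublist of entries visible from $\tilde g$. Every point of $\tilde g$ is handled by the same entry in $f$ and $f'$, or is uncovered in both. By Lemma A.3(2),
$$nP\big(g(\ell_f-\ell_h)\big)\le nP\big(g(\ell_{f'}-\ell_h)\big)+2c(g)+5D.$$

Apply Theorem 2.2 to $f'$. The groups $g$ and $\tilde g$ contain the same examples of $S'$, and $\hat h_{\tilde g}$ minimizes the loss on them. So the first two terms of that bound sum to at most $B(\tilde g,f)$. Averaging over $Q$ and using (5),
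$$nP(g)\big(L(Q\mid g)-L(h\mid g)\big)\le\Delta(g)+2+12\psi(m(g))+5D+9c(g).$$
Since $m(g)\ge D$, the right side is $O(\log(2N)\,\xi(g)+c(g))$. Divide by $nP(g)\ge m(g)/4$. ∎

## D Missing proofs from Section 5

Both lower bounds use the following input distribution. Write $\kappa=\kappa(1/\gamma)$. Since two groups intersect and $1/\gamma\ge2$, some collection of at most $1/\gamma$ groups has an overlap graph of average degree exactly $\kappa$.

Repeatedly delete vertices of degree less than $\kappa/2$. The graph starts with $\kappa/2$ edges per vertex, so this process cannot delete every vertex. It leaves a graph $(V,E)$ with minimum degree at least $\kappa/2$ and with $|E|\le\kappa/(2\gamma)$.

Write $g_v$ for the group at $v\in V$. For each edge $uv$, choose an attribute $a_{uv}$ that lies in $g_u$ and $g_v$ and in no other group of $V$. Choose an attribute $a_0$ outside all these groups. Let $\omega_1,\dots,\omega_d$ be shattered by $\mathcal H$, and write
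$$x_{uv,k}=(a_{uv},\omega_k),\qquad x_0=(a_0,\omega_1).$$
Let $\nu$ put mass $\rho=2\gamma/(\kappa d)$ on each $x_{uv,k}$, and the remaining mass on $x_0$. This is valid because $\rho d|E|\le1$. Every $v\in V$ satisfies
$$\nu(g_v)=\rho d\deg(v)\ge\gamma.$$

Throughout, $F(x)\in[-1,1]$ denotes the mean prediction of the learner's output at $x$. If the label at $x$ has mean $\theta$, the risk at $x$ is $(1-\theta F(x))/2$.

### D.1 Proof of Theorem 5.1

Set
$$\beta=\min\left\{\frac12,\ \frac1{16}\sqrt{\frac{\kappa d}{\gamma n}}\right\},\qquad\text{so that}\quad\beta\sqrt{2n\rho}\le\frac18.$$

**The true distributions.** For a target $v\in V$ and signs $s\in\{\pm1\}^{V\times[d]}$, let $\mathcal D_{v,s}$ have marginal $\nu$. For each neighbor $u$ of $v$, the label at $x_{uv,k}$ has mean $\beta(s_{v,k}-s_{u,k})$. All other labels have mean $0$. For now, $s$ is uniformly random.

**The reference experiment.** Draw uniform signs $b\in\{\pm1\}^{V\times[d]}$ and, independently, $n$ inputs from $\nu$. Label the inputs independently, with mean $\beta(b_{u,k}+b_{u',k})$ at $x_{uu',k}$ and mean $0$ at $x_0$. This experiment does not refer to a target.

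For each $v$, we construct an adversary that produces signs $b$ and a sample $S'$ with this joint law, while keeping $b$ close to $s$.

**The coupling.** Fix $v$ and condition on the inputs. Set $b_{u,k}=s_{u,k}$ if $u=v$ or if $u$ is not adjacent to $v$.

Now fix a neighbor $u$ and an index $k$, and condition on $s_{v,k}=\sigma$. Let $Y\in\{\pm1\}^r$ be the labels of the $r$ examples at $x_{uv,k}$. Let $\pi_0$ be the uniform law on $\{\pm1\}^r$, and let $\pi_1$ be the product law with mean $2\beta\sigma$. The true law of $(s_{u,k},Y)$ and the reference law of $(b_{u,k},Y)$ assign the following probabilities.

| | $(\sigma,y)$ | $(-\sigma,y)$ |
|---|---|---|
| True | $\pi_0(y)/2$ | $\pi_1(y)/2$ |
| Reference | $\pi_1(y)/2$ | $\pi_0(y)/2$ |

The marginal of $Y$ is the same in both rows. For each $y$, take a maximal coupling of the two conditional laws of the sign. The adversary draws $b_{u,k}$ from this coupling given $(s_{u,k},Y)$, independently for each $(u,k)$. Then $(b_{u,k},Y)$ has the reference law, and the two signs differ with probability
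$$\frac12\sum_y|\pi_0(y)-\pi_1(y)|\le\sqrt{\tfrac12\mathrm{KL}(\pi_1\Vert\pi_0)}\le\beta\sqrt{2r}.$$
Here we used Pinsker's inequality, and the fact that a sign of mean $\theta$ has KL divergence at most $\theta^2$ from a uniform sign. Since $\mathbb E\,r=n\rho$, averaging over the inputs gives
$$\Pr[b_{u,k}\ne s_{u,k}]\le\beta\sqrt{2n\rho}\le1/8.\tag{6}$$

**The attack.** The adversary considers each example at a point $x_{uu',k}$ with $v\notin\{u,u'\}$ and $b_{u,k}=b_{u',k}$. Independently with probability $2\beta$, it overwrites the label by this common sign. No example in $g_v$ is changed.

Given the inputs and the signs at $v$, the pairs $(b_{u,k},Y)$ above are independent and have their reference laws. The remaining signs are independent and uniform. The clean labels outside $g_v$ are uniform and independent of all these variables, so overwriting gives them their reference conditional law. Thus $(b,S')$ has the reference law for every $v$. In particular, the joint law of $(b,F)$ does not depend on $v$.

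**The excess risk.** Let $h_v\in\mathcal H$ satisfy $h_v(\omega_k)=s_{v,k}=b_{v,k}$ for all $k$. In the experiment with target $v$, define
$$
\begin{aligned}
X_v&=L(Q\mid g_v)-L(h_v\mid g_v)\\
&=\frac1{d\deg(v)}\sum_{u\sim v}\sum_{k=1}^d\frac\beta2\,(b_{v,k}-s_{u,k})\big(b_{v,k}-F(x_{uv,k})\big).
\end{aligned}
$$
Note that $X_v\le2\beta$.

Replacing $s_{u,k}$ by $b_{u,k}$ changes a summand by at most $2\beta$, and only when the two signs differ. By (6), its expectation changes by at most $\beta/4$. After the replacement, each summand depends only on $(b,F)$, so all expectations can be computed in the reference experiment.

For a fixed edge $uv$ and index $k$, the summands from the two endpoints add up to
$$\frac\beta2(b_{v,k}-b_{u,k})^2.$$
The prediction $F$ has cancelled, and the expectation is $\beta$. Therefore
$$\sum_v\deg(v)\,\mathbb EX_v\ge|E|\Big(\beta-2\cdot\frac\beta4\Big)=\frac\beta4\sum_v\deg(v).$$
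Some $v$ has $\mathbb EX_v\ge\beta/4$. Since $X_v\le2\beta$, it follows that $\Pr[X_v>\beta/8]\ge1/15$. By averaging, this also holds for some fixed $s$. The distribution $\mathcal D_{v,s}$, the group $g_v$, and the corresponding adversary prove the theorem. ∎

### D.2 Proof of Corollary 5.2

If $n<d\kappa(1/\gamma)/(128^2\gamma\epsilon^2)$, Theorem 5.1 forces excess risk above $\epsilon$ with probability at least $1/15$. This proves the lower bound.

For the upper bound, apply Theorem 4.2 with $\delta=0.005$. Then $D=O((d+d_{\mathcal G})\log(2n))$. For the stated sample size, a Chernoff bound gives $m(g)=S(g)\ge\gamma n/2$ with probability at least $0.995$. In that case Lemma A.1(2) gives $\kappa(n/m(g))\le6\kappa(1/\gamma)$, and the excess risk is
$$O\left(\sqrt{\frac{(d+d_{\mathcal G})\,\kappa(1/\gamma)\log^3(2n)}{\gamma n}}\right).$$
Solving for $n$, and using $\kappa(1/\gamma)\le1/\gamma$ inside the logarithm, completes the proof. ∎

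### D.3 Proof of Proposition 5.3

Call $(x_0,+1)$ the *null example*. For a target $v$ and signs $s$, define $\mathcal D_{v,s}$ as follows. Draw a *proposal* from $\nu$. If it is $x_{uv,k}$ with $s_{u,k}\ne s_{v,k}$, output it with label $s_{v,k}$. Otherwise output the null example. The hypothesis $h_v$ from Appendix D.1 has zero loss on $g_v$. Again take $s$ uniformly random for now.

Given $S$, the adversary samples the $n$ proposals from their conditional law. It sets $b_{u,k}=-s_{u,k}$ if $u\sim v$ and some proposal equals $x_{uv,k}$. It sets $b_{u,k}=s_{u,k}$ in all other cases. The flipped coordinates depend only on the proposals, which are independent of $s$. So $b$ is uniform and independent of the proposals. Also,
$$\Pr[b_{u,k}\ne s_{u,k}]\le n\rho\le1/8.$$

The adversary forms $S'$ by keeping each proposal $x_{uu',k}$ with $b_{u,k}=b_{u',k}$, labeled by this common sign. Every other proposal becomes the null example. A proposal in $g_v$ is kept exactly when it was kept in $S$, and it has the same label. Thus $c(g_v)=0$. The law of $(b,S')$, and hence of $(b,F)$, does not depend on $v$.

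The probability that a fresh example lies in $g_v$ and is misclassified equals $\rho d\deg(v)\,Z_v$, where
$$Z_v=\frac1{d\deg(v)}\sum_{u\sim v}\sum_{k=1}^d\mathbf 1[s_{u,k}\ne b_{v,k}]\,\frac{1-b_{v,k}F(x_{uv,k})}2\ \in[0,1].$$
Replacing $s_{u,k}$ by $b_{u,k}$ changes the expectation of a summand by at most $1/8$. After the replacement, the summands from the two endpoints of an edge add up to $\mathbf 1[b_{u,k}\ne b_{v,k}]$, which has mean $1/2$. Hence
$$\sum_v\deg(v)\,\mathbb EZ_v\ge|E|/4,$$
and some $v$ has $\mathbb EZ_v\ge1/8$. As before, there is a fixed $s$ with $\Pr[Z_v>1/16]\ge1/15$.

For this $v$ and $s$, we always have
$$\rho d\deg(v)\,Z_v\le P(g_v)\le\rho d\deg(v).$$
Since $Z_v>1/16$ with positive probability, the first inequality gives $P(g_v)\ge\gamma/16$. The second gives $L(Q\mid g_v)\ge Z_v$. ∎
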